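# Bessel limits of the Multiclass Processor Sharing queue with closed or nearly closed routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multiclass processor-sharing queue in heavy traffic when the limiting routing matrix may have spectral radius one, so that a few jobs circulate for a very long time or forever. Arrivals are renewal, and the service time of one visit has a convergent second moment. The truncated input of work has bounded drift and bounded variance on the diffusion scale, with a nondegenerate Brownian part. We describe every limit point of the measure-valued state from an empty start, and treat more general initial states at positive times. The limiting queue length is a multiple of a Bessel process with drift, whose dimension is an explicit affine function of the number of long jobs present. We also compute the long-run mean of the limit, under stability and a third moment for the long jobs.

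## 1 Introduction

In a Multiclass Processor Sharing (MPS) queue, one server divides its capacity equally among all jobs present. A job that completes a service either leaves or returns in a new class, as prescribed by a routing matrix $P$. The diffusion approximation of Ghazali, Ben Tahar and Ezzidani [8] requires that the routing matrices converge to a matrix of spectral radius less than one.

We ask what happens when this requirement is dropped. Some classes may then form a trap that is rarely entered and slowly left, as in a retry loop. They may also be closed, and hold background jobs that never leave. We show that a single such job changes the diffusion limit.

### 1.1 Literature and contribution

Gromoll [9] proved that the measure-valued state of the $GI/GI/1/PS$ queue converges to a fixed measure multiplied by a reflected Brownian motion. He used the state space collapse method of Bramson [4] and Williams [14]. The extension to the MPS queue in [8] builds on the fluid limit of [2]. Both diffusion results assume $4+\theta$ moments for the service times.

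More is known for Poisson arrivals. Mixed open and closed systems have product-form stationary laws [1], and permanent customers are a classical tool in that setting [5]. Van den Berg and Boxma [3] let feedback probabilities tend to one, but shrink the visits so that the total requirement stays of order one.

Lambert, Simatos and Zwart [11] obtained the diffusion limit of the $M/G/1/PS$ queue length under a second moment, by representing it through local times of a Lévy process. Lambert and Simatos [10] allow the limiting Lévy process to jump. They prove finite-dimensional convergence of the local times in general, and weak convergence for Pareto service times. Xu [15] describes such local times by stochastic Volterra equations when there is a Gaussian component. These are the closest results to ours, but their link with the queue rests on Poisson arrivals.

We prove a functional limit theorem for renewal arrivals and an arbitrary limiting routing matrix. The limit contains a parameter $\kappa$, equal to one for Poisson arrivals, which governs both its boundary behavior and its sensitivity to job sizes. To our knowledge this limit is new. A drift of the same form was found, through a different mechanism, for polling systems [6].

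### 1.2 Methodology and results

We scale time by $r^2$ and mass by $r$. Call a job *long* if its total requirement is of order $r$ or more. The main result, Theorem 3.1, says that the scaled state converges to a fixed vector of measures multiplied by a process $Z^*$ satisfying
$$m\,dZ^*(t)=\Big(\frac{n(t)}{Z^*(t)}-\sigma\Big)dt+\sqrt\Gamma\,dB(t)+dI(t).$$
Here $n(t)$ counts the long jobs, each served at rate $1/Z^*$, and $I$ is the idle time. Each long job therefore adds $\kappa=2m/\Gamma$ to the dimension of a Bessel process.

Suppose that there is one arrival stream and exactly one long job, which circulates forever. Then $Z^*$ avoids zero if and only if the interarrival coefficient of variation is at most one (Corollary 3.1). Poisson arrivals are exactly critical.

The proof has three parts.

1. A rank argument shows that, with finitely many classes, long jobs arrive at a finite rate on the diffusion scale.
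2. We prove state space collapse relative to the workload of the *short* jobs. The difficulty comes from jobs of size between $1$ and $r$. They vanish from the fluid limit, yet they can carry a positive fraction of the workload. In place of a fluid model, we use a law of large numbers over all these scales and invert a convolution equation uniformly in $r$.
3. A pathwise comparison takes the singular drift to the limit.

### 1.3 Organization of the paper

Section 2 defines the queue and the limit model. Section 3 states the results, and Section 4 proves the main theorem. Appendices A, B and C contain the rank argument, the state space collapse and the computation of the mean.

### 1.4 Notations

We mostly follow [8], except that $Z$ is the total number of jobs. The classes are $\mathcal K=\{1,\dots,K\}$, $e$ is the row vector of ones, and a prime denotes transposition. We write $\chi(x)=x$ and $\langle g,\mu\rangle=\int g\,d\mu$. The space $\mathcal M$ of finite measures on $\mathbb R_+$ carries the weak topology, and $\mathbf D$ denotes a Skorohod space. Convolution is $(g*y)(u)=\int_0^\infty g(a)y(u-a)\,da$. The symbols $o_P$ and $O_P$ refer to $r\to\infty$, and $C$ is a constant independent of $r$ that may change from line to line.

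## 2 The Multiclass Queueing Model

### 2.1 Primitive data and initial conditions

Class $k$ has a renewal process $E_k$ of exogenous arrivals with rate $\alpha_k\ge0$, and a service law $\nu_k$ on $(0,\infty)$ with mean $\beta_k$. The routing matrix $P$ is any substochastic matrix.

As in [2, 8], we follow each job through all its visits. Its *itinerary* is $\omega=(k_j,v_j)_{1\le j\le N}$. Here $(k_j)$ is a Markov chain with matrix $P$, started in the class of entry and killed after $N\le\infty$ visits. Given the chain, the $v_j$ are independent with laws $\nu_{k_j}$. Put $s_j=v_1+\dots+v_j$, and let $V=\sum_{j\le N}v_j\in(0,\infty]$ be the total requirement. The arrival processes and the itineraries of exogenous jobs are mutually independent.

It is convenient to weight itineraries by their arrival rates:
$$\mathsf P=\sum_k\alpha_k\,\mathrm{Law}(\omega\mid k_1=k).$$
We write $\mathsf E$ for integration against this finite measure. The load is $\rho=\mathsf E V$.

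Finitely many jobs are present at time zero. Their itineraries are arbitrary, subject to $V=\infty$ when $N=\infty$.

### 2.2 Queueing equations

Let $Z(t)$ be the number of jobs present, and put
$$S(t)=\int_0^t\frac{ds}{Z(s)\vee1}.$$
A job that arrives at time $U$ has attained service $a=S(t)-S(U)$ at time $t$, until it leaves when $a=V$. For initial jobs, $U=0$. If $s_{j-1}\le a<s_j$, the job is in class $k_j$ with residual service time $s_j-a$.

The measure $\mu_k(t)$ has a unit mass at the residual service time of each class $k$ job. The state descriptor is $\mu=(\mu_1,\dots,\mu_K)$.

### 2.3 Limit model and its solution

Fix $m,\Gamma>0$, $\sigma\in\mathbb R$, $w\ge0$ and a finite measure $\eta$ on $(0,\infty]$. Put $\kappa=2m/\Gamma$ and $X(t)=w-\sigma t+\sqrt\Gamma B(t)$, where $B$ is a standard Brownian motion.

Long jobs have arrival epochs $\tau_i$ and sizes $J_i\in(0,\infty]$. The first $n_0$ are given, with $\tau_i=0$. The others are the points of an independent Poisson process of intensity $dt\otimes\eta$. Define
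$$L(t)=X(t)+\sum_{\tau_i\le t}J_i,\qquad I(t)=\sup_{s\le t}L(s)^-,\qquad W^*=L+I .$$
The process $I$ is continuous and increases only when $W^*=0$.

**Definition 2.1.** A solution of the limit model is a continuous process $Z^*\ge0$ such that
$$mZ^*(t)=X(t)+I(t)+\sum_ia_i(t),\qquad a_i(t)=J_i\wedge\int_{\tau_i}^{t\vee\tau_i}\frac{ds}{Z^*(s)}.\tag{2.1}$$
Job $i$ departs at $D_i=\inf\{t:a_i(t)=J_i\}$, and $n(t)=\#\{i:\tau_i\le t<D_i\}$.

Equation (2.1) forces each $a_i$ to be finite and continuous.

**Proposition 2.1.** *The limit model has a pathwise unique solution, which is adapted to the driving processes.*

*Proof.* For a fixed $n\ge1$, consider
$$m\,dZ=(n/Z-\sigma)\,dt+\sqrt\Gamma\,dB.\tag{2.2}$$
For $R=mZ/\sqrt\Gamma$ this reads $dR=\big(n\kappa/(2R)-\sigma/\sqrt\Gamma\big)dt+dB$. When $\sigma=0$, the Bessel process of dimension $1+n\kappa>1$ is a solution from any $R(0)\ge0$, and $1/R$ is locally integrable [12, Ch. XI, §1]. Girsanov's theorem gives a solution for any $\sigma$. The drift is decreasing, so nonnegative solutions are pathwise unique, and hence strong.

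Construct $Z^*$ between successive arrivals and departures of long jobs. When none is present, put $mZ^*=W^*$. When $n\ge1$ are present from an epoch $t'$ on, follow (2.2). On such an interval,
$$L(t)+I(t')=mZ^*(t)+\sum_{\tau_i\le t}(J_i-a_i(t))\ge0,$$
so $I$ is constant and (2.1) holds. A bounded time interval needs finitely many steps. Uniqueness follows from the deterministic Lemma 4.3, applied to a constant sequence. ∎

## 3 Heavy traffic results

We consider a sequence of MPS queues indexed by $r\to\infty$, with $K$ fixed and data $(\alpha^r,\nu^r,P^r)$.

### 3.1 Scaling

Put
$$\widehat\mu^r(t)=\frac{\mu^r(r^2t)}r,\qquad \widehat Z^r(t)=\frac{Z^r(r^2t)}r,\qquad \widehat E^r_k(t)=\frac{E_k^r(r^2t)-\alpha_k^rr^2t}r .$$

### 3.2 Heavy traffic conditions

**(H1)** The set $\mathcal A=\{k:\alpha^r_k>0\}$ is nonempty and fixed. For $k\in\mathcal A$, we have $\alpha_k^r\to\alpha_k>0$, and $\widehat E_k^r$ converges in distribution to a driftless Brownian motion of variance $\alpha_kc_k^2$.

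Under the usual Lindeberg condition, $c_k$ is the limiting coefficient of variation of the interarrival times.

**(H2)** $P^r\to P$. For each $k$, $\nu_k^r\to\nu_k$ weakly, $\nu_k(\{0\})=0$, and $\langle\chi^2,\nu_k^r\rangle\to\langle\chi^2,\nu_k\rangle<\infty$.

**(H3)** The sequences $\mathsf E^r[V^2\wedge r^2]$ and $r\,(1-\mathsf E^r[V\wedge r])$ are bounded.

Nothing is assumed about spectral radii. Condition (H3) bounds the variance and drift of the truncated input. To single out one limit, we use the following refinement.

**(H4)** There are thresholds $\ell_r\to\infty$ with $\ell_r/r\to0$, real numbers $\sigma$ and $m$, and a finite measure $\eta$ on $(0,\infty]$ such that
$$r\big(1-\mathsf E^r[V;V\le\ell_r]\big)\to\sigma,\qquad \mathsf E^r[V^2;V\le\ell_r]\to2m,$$
$$r^2\,\mathsf P^r(V>\ell_r,\ V/r\in\cdot\,)\to\eta\quad\text{weakly on }(0,\infty].$$

**Proposition 3.1.** *Under (H1)–(H3), every subsequence has a further subsequence along which (H4) holds.*

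The proof is in Appendix A. From now on a job is *short* if $V\le\ell_r$, and *long* otherwise. Let $\widetilde W^r(t)$ be the total remaining requirement of the short jobs present, future visits included.

**(H5)** There are $n_0$ long initial jobs. Their requirements divided by $r$ converge in probability to constants $J_1,\dots,J_{n_0}\in(0,\infty]$. Moreover $\widetilde W^r(0)/r\to w$ in probability, and $\widehat Z^r(0)$ is tight.

Number the long jobs in order of arrival. Let $r^2\tau_i^r$, $r^2D_i^r$ and $rJ_i^r$ be the arrival epoch, departure epoch and requirement of the $i$th one. An epoch that never occurs is set to $\infty$.

### 3.3 Main result

Let $\mathsf P$ and $\mathsf E$ refer to the limiting data $(\alpha,\nu,P)$. Let $\bar v_k$ be the mean total requirement, under these data, of a job entering in class $k\in\mathcal A$. Put
$$\lambda=\sum_{j\ge0}(P')^j\alpha,\qquad \Gamma=2m+\sum_{k\in\mathcal A}\alpha_k(c_k^2-1)\,\bar v_k^2.\tag{3.1}$$
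By Lemma 4.1 these quantities are finite, and $2m\ge\mathsf EV^2\ge\sum_k\alpha_k\bar v_k^2$. Hence $m>0$, and $\Gamma>0$ as soon as some $c_k>0$.

As in [8], let $M=\mathrm{diag}\{\beta_k\}$ and $\Lambda=\mathrm{diag}\{\lambda_k\}$, and let $\nu_k^e$ have density $\nu_k((x,\infty))/\beta_k$.

**Theorem 3.1.** *Assume (H1), (H2), (H4), (H5) and $\Gamma>0$. Let $Z^*$ solve the limit model. Then, for every $t_0>0$,*
$$\widehat\mu^r(\cdot)\Rightarrow Z^*(\cdot)\,M\Lambda\nu^e\qquad\text{in }\mathbf D([t_0,\infty),\mathcal M^K),$$
*jointly with $(\tau_i^r,D_i^r)_i\Rightarrow(\tau_i,D_i)_i$. If $w=0$ and $\widehat Z^r(0)\Rightarrow0$, one may take $t_0=0$.*

*In particular, suppose that (H1)–(H3) hold, some $c_k>0$, and the systems start empty. Then $(\widehat\mu^r)$ is relatively compact in distribution, and every limit point has the above form.*

The origin must be excluded in general, because the initial state may relax instantly on this scale (see [11]).

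Put $m_0=\frac12\mathsf EV^2$. If $P$ has spectral radius less than one and $r(1-\rho^r)\to\sigma$, then $V^2$ is uniformly integrable, so (H4) holds with $\eta=0$ and $m=m_0$. For $n_0=0$ we get $Z^*=W^*/m_0$, which is the limit of [8].

With long jobs, the queue length is no longer a multiple of the workload. Indeed $W^*$ jumps when such a job arrives, while $Z^*$ is continuous.

**Corollary 3.1 (Closed classes).** *In Theorem 3.1, suppose that $\eta=0$ and that the long initial jobs are $n\ge1$ jobs that circulate forever. Then $Z^*$ solves (2.2), and the following hold.*

1. *$Z^*$ is almost surely positive on $(0,\infty)$ if and only if $n\kappa\ge1$. For $n=1$ this condition is $\sum_k\alpha_k(c_k^2-1)\bar v_k^2\le0$.*
2. *If $\sigma>0$, the stationary law of $Z^*$ is gamma with shape $1+n\kappa$ and rate $\kappa\sigma$.*

*Proof.* Zero is polar for a Bessel process exactly when its dimension is at least two [12, Ch. XI, §1]. A Girsanov transformation preserves this property. The speed density of (2.2) is proportional to $z^{n\kappa}e^{-\kappa\sigma z}$. ∎

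The next result concerns the limit process. It is proved in Appendix C.

**Theorem 3.2.** *In the limit model, assume $n_0=0$, $\langle\chi^3,\eta\rangle<\infty$ and $\sigma_0:=\sigma-\langle\chi,\eta\rangle>0$. Put*
$$\Psi(s)=\sigma+ms-\int\frac{1-e^{-sx}}s\,\eta(dx).$$
*Then*
$$\lim_{t\to\infty}\frac1t\int_0^t\mathbb EZ^*(u)\,du=\frac1{\sigma_0}+\frac{\Gamma-2m}{2\pi}\int_{\mathbb R}\frac{d\xi}{|\Psi(i\xi)|^2}.\tag{3.2}$$

For $\kappa=1$ this is the insensitive value $1/\sigma_0$. For $\eta=0$ it is the usual two-moment value $1/(\kappa\sigma_0)$.

**Example.** Take $K=2$, $\mathcal A=\{1\}$, fixed service laws, $p>0$ and
$$P^r=\begin{pmatrix}0&p\,\varepsilon_r^2\\0&1-\varepsilon_r\end{pmatrix},\qquad \varepsilon_r\to0,\qquad r(1-\rho^r)\to\sigma_0 .$$
For $\varepsilon_r>0$, the work required in class 2 is a geometric sum. Multiplied by $\varepsilon_r$, it converges with two moments to an exponential variable of mean $\beta_2$. The same limiting data then give three different limits.

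- If $r\varepsilon_r\to\infty$, then $\eta=0$ and $m=m_0+\alpha_1p\beta_2^2$. With $n_0=0$, the limit is a reflected Brownian motion whose coefficients are changed by a class of zero limiting mass.
- If $\varepsilon_r=0$, class 2 is closed, and Corollary 3.1 applies to the jobs placed there.
- If $r\varepsilon_r\to g\in(0,\infty)$, then $m=m_0$ and $\sigma=\sigma_0+\alpha_1pg\beta_2$. The measure $\eta$ is $\alpha_1pg^2$ times the exponential law of rate $\gamma=g/\beta_2$. Thus $n(t)$ increases at rate $\alpha_1pg^2$ and decreases at rate $\gamma n/Z^*$. For $\sigma_0>0$, (3.2) equals
$$\frac1{\sigma_0}\Big[1+\Big(\frac1\kappa-1\Big)\frac{\sigma_0+\gamma m}{\sigma+\gamma m}\Big].$$

## 4 Proof of the main result

Throughout this section the hypotheses of Theorem 3.1 hold, and $T>0$ is fixed.

### 4.1 Mapping to a single class input

By (H2) there is $\varepsilon_0>0$ such that $\langle e^{-\chi},\nu_k^r\rangle\le e^{-\varepsilon_0}$ and $\langle\chi\wedge1,\nu_k^r\rangle\ge\varepsilon_0$ for all $k$ and all large $r$. Hence
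$$\mathbb P(V\le x\mid (k_j)_j)\le e^{x-\varepsilon_0N}.\tag{4.1}$$

**Lemma 4.1.** *We have $N<\infty$ $\mathsf P$-a.e., $\mathsf EV=eM\lambda=1$ and $\mathsf EV^2\le2m$. The functions $\phi^r(a)=\mathsf P^r(a<V\le\ell_r)$ converge in $L^1$ to the probability density $\phi(a)=\mathsf P(V>a)$. If $|g(\omega)|\le1+V$ and $g$ is continuous in the service times for each finite class sequence, then $\mathsf E^r[g;V\le\ell_r]\to\mathsf Eg$.*

*Proof.* By (H4), $\phi^r(a)\le C(1\wedge a^{-2})$ and $\mathsf P^r(V>\ell_r)\to0$. With (4.1), this gives
$$\mathsf P(N>j)=\lim_r\mathsf P^r(N>j)\le Ce^{x-\varepsilon_0j}+Cx^{-2}$$
for every $x>0$. So $N<\infty$ a.e.

For each finite class sequence, both its weight and the law of its service times converge. Hence the itineraries converge weakly. The bound on $\phi^r$ makes $V1_{\{V\le\ell_r\}}$ uniformly integrable, which gives both convergence statements and $\mathsf EV=1$. Summing over visits gives $\mathsf EV=eM\lambda$. Fatou's lemma gives $\mathsf EV^2\le2m$. ∎

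Let $U_i$ and $V_i$ be the arrival epochs and requirements of the exogenous jobs. Put
$$X^r(t)=\frac1r\Big(\widetilde W^r(0)+\sum_{U_i\le r^2t}V_i1_{\{V_i\le\ell_r\}}-r^2t\Big).$$

**Lemma 4.2.** *The process $X^r$ and the points $(\tau_i^r,J_i^r)$ with $\tau_i^r\le T$ converge jointly in distribution to their counterparts in Section 2.3.*

*Proof.* Pass to a subsequence along which each stream's contribution to the last two limits in (H4) converges. Generate each job of a stream by drawing a requirement conditioned to be short. Then, with the appropriate probability $O(r^{-2})$, replace it by an independent requirement conditioned to be long.

The first draws are i.i.d. and bounded by $\ell_r=o(r)$, so they satisfy the Lindeberg functional central limit theorem. The replacements are independent of them and have a Poisson limit. They alter the sum of short requirements by $O_P(\ell_r)=o_P(r)$.

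Now use (H1) and the random time change theorem, and add the independent streams. The drift is $-\sigma$ and the Poisson intensity is $dt\otimes\eta$. The variance is $2m-\sum_k\alpha_k\bar v_k^2+\sum_k\alpha_kc_k^2\bar v_k^2=\Gamma$. None of these depends on the subsequence. ∎

Put $z^r=\widehat Z^r\vee r^{-1}$. The scaled service attained by long job $i$ is
$$a_i^r(t)=J_i^r\wedge\int_{\tau_i^r}^{t\vee\tau_i^r}\frac{ds}{z^r(s)}.\tag{4.2}$$
The server's time is divided among short jobs, long jobs and idleness. Therefore
$$\frac{\widetilde W^r(r^2t)}r=X^r(t)+I^r(t)+\sum_ia_i^r(t),\qquad I^r(t)=\sup_{s\le t}\Big(X^r(s)+\sum_{\tau_i^r\le s}J_i^r\Big)^-.\tag{4.3}$$

**Capping.** Fix $\bar J<\infty$, and remove each long job once it has received $r\bar J$ units of service. This replaces $J_i^r$ and $J_i$ by their minima with $\bar J$, and leaves the data of the short jobs unchanged. We work with these *capped* systems until the last step of the proof.

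By Lemma 4.2 and continuity of the reflection map, $X^r+I^r\Rightarrow X+I$ jointly with the long jobs. This limit is continuous. By (4.3) and the cap,
$$\sup_{t\le r^2T}\widetilde W^r(t)=O_P(r).\tag{4.4}$$

### 4.2 The descriptor of the short jobs

Put $d_r=\sqrt{r\ell_r}$, so that $\ell_r\ll d_r\ll r$.

**Theorem 4.1.** *In the capped systems, for each $k\in\mathcal K$ and each integer $q\ge0$,*
$$mZ^r(t)=\widetilde W^r(t)+o_P(r),\tag{4.5}$$
$$\langle e^{-q\chi},\mu_k^r(t)\rangle=Z^r(t)\,\lambda_k\beta_k\langle e^{-q\chi},\nu_k^e\rangle+o_P(r),\tag{4.6}$$
*uniformly over $t\le r^2T$ such that $S^r(t)\ge2d_r$. Moreover, uniformly over all $t\le r^2T$,*
$$\sup_{s\le t}Z^r(s)\le2Z^r(0)+C\sup_{s\le t}\widetilde W^r(s)+o_P(r).\tag{4.7}$$

The proof occupies Appendix B.

### 4.3 The long jobs

The following lemma is deterministic. It excludes any extra service accumulated by long jobs while the queue is close to zero.

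**Lemma 4.3.** *Let $y^r\to y$ uniformly on $[0,T]$, with $y$ continuous. For $1\le i\le p$, let $\tau_i^r\to\tau_i$ in $[0,T]$ and $J_i^r\to J_i$ in $(0,\infty]$. Let $z^r,z\ge0$ be measurable. Define $a_i^r$ by (4.2) and $a_i$ likewise from $z$, and suppose that these functions are finite and continuous. Assume that*
$$mz=y+\sum_ia_i,\qquad v^r:=y^r+\sum_ia_i^r\ge0 .$$
*Assume also that, for some $t_r\to0$,*
$$a_i^r(t_r)\to0\ \text{ for all }i,\qquad \varepsilon_r:=\sup_{[t_r,T]}|mz^r-v^r|\to0 .$$
*Then $a_i^r\to a_i$ uniformly on $[0,T]$.*

*Proof. Part 1: Compactness.* The sum $A^r=\sum_ia_i^r$ is absolutely continuous, with derivative at most $p/z^r$. Take $t_r\le s<t$, and let $\delta$ be $\varepsilon_r$ plus the oscillation of $y^r$ on $[s,t]$. Since $v^r(s)\ge0$,
$$mz^r(u)\ge A^r(u)-A^r(s)-\delta,\qquad s\le u\le t .$$
So the square of the positive part of the right side has derivative at most $2mp$. This gives
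$$A^r(t)-A^r(s)\le\delta+\sqrt{2mp(t-s)} .$$
Together with $A^r(t_r)\to0$, this shows that every subsequence of $(a_i^r)_i$ has a uniformly convergent subsequence. Its limit $\tilde a$ is continuous and nondecreasing, with $\tilde a_i=0$ on $[0,\tau_i]$ and $\tilde a_i\le J_i$.

*Part 2: Identification.* Let $t_*=\sup\{t\le T:\tilde a=a\text{ on }[0,t]\}$, and suppose that $t_*<T$. Put $\mathcal I=\{i:\tau_i\le t_*,\ a_i(t_*)<J_i\}$. Choose $t_1>t_*$ so that no $\tau_i$ lies in $(t_*,t_1]$ and $a_i(t_1)\vee\tilde a_i(t_1)<J_i$ for $i\in\mathcal I$. For $i\notin\mathcal I$, we have $\tilde a_i=a_i$ on $[0,t_1]$.

Let $\Delta^r=\sum_{i\in\mathcal I}(a_i^r-a_i)$, and fix $s\in(t_*,t_1)$. For large $r$ in the subsequence, on $[s,t_1]$,
$$\dot\Delta^r=|\mathcal I|\Big(\frac1{z^r}-\frac1z\Big)\ \text{ a.e.},\qquad |m(z^r-z)-\Delta^r|\le\delta_r,$$
where $\delta_r\to0$. Hence $|\Delta^r|$ cannot increase while it exceeds $\delta_r$. It follows that $|\Delta^r|\le\delta_r\vee|\Delta^r(s)|$ on $[s,t_1]$.

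Letting $r\to\infty$ and then $s\downarrow t_*$ gives $\sum_{\mathcal I}\tilde a_i=\sum_{\mathcal I}a_i$ on $[t_*,t_1]$. All jobs in $\mathcal I$ receive equal increments there, in each of the two families. So $\tilde a=a$ on $[0,t_1]$, a contradiction. ∎

### 4.4 Proof of Theorem 3.1

Consider first the capped systems. Let $t_r=T\wedge\inf\{t:S^r(r^2t)\ge2d_r\}$. By (4.4) and (4.7),
$$t_r\le\frac{2d_r}r\sup_{[0,T]}z^r=o_P(1),\qquad a_i^r(t_r)\le\frac{2d_r}r\to0 .$$
By Skorohod representation, we may assume almost sure convergence of the objects in Lemma 4.2, of $t_r$, and of the countably many scaled error terms in Theorem 4.1.

By (4.3) and (4.5), Lemma 4.3 applies with $y^r=X^r+I^r$ and $z=Z^*$. Thus $a_i^r\to a_i$ uniformly, and $\sup_{[t_r,T]}|\widehat Z^r-Z^*|\to0$.

Let $t'_r\to t$ in $[t_0,T]$. By (4.6), the integrals of $e^{-q\chi}$, $q=0,1,\dots$, against $\widehat\mu_k^r(t_r')$ converge to those against $Z^*(t)\lambda_k\beta_k\nu_k^e$. By the Weierstrass theorem these measures converge weakly. Hence $\widehat\mu^r\to Z^*M\Lambda\nu^e$ uniformly on $[t_0,T]$.

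Suppose now that $w=0$ and $\widehat Z^r(0)\Rightarrow0$. Then (4.3) and (4.7) give $\sup_{[0,t_r]}\widehat Z^r=o_P(1)$. Since $Z^*(0)=0$, the convergence extends to $[0,T]$.

We turn to departures. If $t<D_i\wedge T$, then $a_i^r(t)<J_i^r$ for large $r$. If $D_i<T$, the remainder $J_i^r-a_i^r(D_i)$ tends to zero and is served at a rate bounded below. Hence $D_i^r\wedge T\to D_i\wedge T$.

It remains to remove the cap. A capped system agrees with the original one on $[0,T]$ if $\max_ia_i^r(T)<\bar J$, and the same holds in the limit model. In the limit model this event has probability tending to one as $\bar J\to\infty$, by Proposition 2.1. Since $a_i^r(T)\to a_i(T)$, the lower limit of the corresponding probabilities for the queues is at least as large. Letting $\bar J\to\infty$ proves the convergence.

The last assertion of the theorem follows from Proposition 3.1. ∎

## Appendix A. Proof of Proposition 3.1

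For $x>0$, put
$$g_r(x)=r^2\mathsf P^r(V>rx),\qquad h_r(x)=r^2\mathsf P^r(N>rx).$$
By (H3), $g_r(x)\le C(x\wedge1)^{-2}$. By (4.1), which uses only (H2), $h_r(x)\le2g_r(\varepsilon_0x/2)$ for large $r$. Helly's theorem gives a subsequence along which $g_r\to g$ and $h_r\to h$ at continuity points, with $g$ and $h$ finite and nonincreasing. The main task is to show that $g$ is bounded near zero.

*Step 1: $h$ is bounded.* We use the space of translates, as in the theory of the Levi-Civita functional equation. Since $\mathsf P^r(N>j)=e\,((P^r)')^j\alpha^r$, the matrix
$$\big(r^2\mathsf P^r(N>\lfloor rx_i\rfloor+\lfloor ry_j\rfloor)\big)_{0\le i,j\le K}$$
has rank at most $K$. Hence $\det(h(x_i+y_j))=0$ whenever $x_i,y_j>0$ and all $x_i+y_j$ are continuity points.

It follows that any $K+1$ translates $h(\cdot+y)$, $y>0$, are linearly dependent almost everywhere. Their span in $L^1_{\rm loc}(0,\infty)$ is finite-dimensional, hence closed. Letting $y\downarrow0$ shows that it contains $h$. Each translate is bounded, so $h$ is bounded.

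*Step 2: $g$ is bounded.* Let $\beta^*$ bound all the $\beta_k^r$, and let $x\le2\beta^*$. Condition on a class sequence of length $N\le rx/(2\beta^*)$. Then $N\le r$, and $V$ has mean at most $rx/2$.

If $V>rx$, either some $v_j>\varepsilon r$, or the centered sum of the $v_j\wedge\varepsilon r$ exceeds $rx/2$. This centered sum has fourth moment at most $C(N\varepsilon^2r^2+N^2)$. Therefore
$$r^2\,\mathbb P(V>rx\mid(k_j)_j)\le N\Big(r^2\max_k\nu_k^r((\varepsilon r,\infty))+\frac{C(\varepsilon^2+r^{-1})}{x^4}\Big).$$
The first term in the bracket tends to zero, because (H2) makes $\chi^2$ uniformly integrable. Moreover,
$$\varepsilon_0\,\mathsf E^r[N;N\le r]\le\mathsf E^r\Big[\sum_j(v_j\wedge1);N\le r\Big]\le\mathsf E^r[V\wedge r]\le C .$$
Integrate, and let $r\to\infty$ and then $\varepsilon\to0$. We obtain
$$\limsup_r g_r(x)\le\limsup_r h_r\big(x/(2\beta^*)\big)\le\sup h .$$

*Step 3: Choice of thresholds.* Define the finite measure $\eta$ by $\eta((x,\infty])=g(x+)$. Choose $\delta_r\to0$ so slowly that $\ell_r=r\delta_r\to\infty$ and $g_r(\delta_r)\to g(0+)$. This gives the third limit in (H4).

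Since $0\le\mathsf E^r[V\wedge r]-\mathsf E^r[V;V\le\ell_r]\le g_r(\delta_r)/r$, the other two sequences in (H4) are bounded by (H3). They converge along a further subsequence. ∎

## Appendix B. Proof of Theorem 4.1

We use attained service as the clock. This time change is classical for processor sharing; see [11] for its history. We omit the superscript $r$ from processes.

Let $\theta=S^{-1}$ and $u^*=S(r^2T)$. Put $Y(u)=Z(\theta(u))\vee1$ for $0\le u\le u^*$, and $Y(u)=0$ for $u<0$. Then $\theta(u)=\int_0^uY$.

For a function $f(\omega,a)$ of an itinerary and an attained service, put
$$F_f(u)=\sum_if\big(\omega_i,u-S(U_i)\big),\qquad\bar f(a)=\mathsf E^r[f(\omega,a);V\le\ell_r].$$
The sum runs over the short exogenous jobs with $U_i\le\theta(u)$. Call $f$ *admissible* if it is nonincreasing in $a$ and $0\le f\le(1+V)1_{\{a<V\}}$.

### B.1 Uniform functional law of large numbers

**Lemma B.1.** *Let $f$ be a linear combination of admissible functions. For $z>0$, let $u_z=u^*\wedge\inf\{u:Y(u)>zr\}$. Then*
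$$\sup_{u\le u_z}|F_f(u)-(\bar f*Y)(u)|=o_P(r).$$

*Proof.* We may take $f$ admissible. Let $\mathcal J_0=\{V\le1\}$, and let $\mathcal J_j=\{2^{j-1}<V\le2^j\wedge\ell_r\}$ for $j\ge1$ with $2^j<2\ell_r$. Put $p_j=\mathsf P^r(\mathcal J_j)$. Then
$$\sum_j4^jp_j\le C,\qquad\sum_j2^j\log(r/2^j)=O\big(\ell_r\log(r/\ell_r)\big)=o(r).\tag{B.1}$$
Fix an integer $n$ and $\varepsilon\in(0,1)$. For $0\le i\le n$, put
$$g_{ji}(\omega)=2^{-j-1}f(\omega,i2^j/n)1_{\mathcal J_j}\in[0,1],\qquad x_j=\varepsilon r2^jp_j+C_\varepsilon\log(r/2^j).$$
We claim that, for a suitable $C_\varepsilon$, with probability tending to one,
$$\Big|\sum_{U_l\in\Delta}g_{ji}(\omega_l)-|\Delta|\,\mathsf E^rg_{ji}\Big|\le Cx_j\tag{B.2}$$
for all $i,j$ and all intervals $\Delta\subset[0,r^2T]$ with $|\Delta|\le zr2^j$. Here $C$ does not depend on $n$ or $\varepsilon$.

It suffices to treat one stream $k$. The intervals have length $o(r^2)$. So by (H1), with probability tending to one, each of them contains $\alpha_k^r|\Delta|$ arrivals up to an error $\varepsilon r$, and there are at most $Cr^2$ arrivals in all. The counting error contributes at most $\varepsilon rp_j/\alpha_k^r\le Cx_j$ to (B.2).

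Cut the first $Cr^2$ jobs of the stream into $O(r/2^j)$ blocks of $\lceil Cr2^j\rceil$ jobs, so that the arrivals in any $\Delta$ meet at most two blocks. The sum of $g_{ji}$ over a block has variance $v\le Cr2^jp_j\le Cx_j/\varepsilon$. By Bernstein's maximal inequality, some centered partial sum in the block exceeds $x_j$ in absolute value with probability at most
$$2\exp\Big(-\frac{x_j^2}{2v+x_j}\Big)\le2e^{-\varepsilon x_j/C}\le2(2^j/r)^2,$$
provided that $C_\varepsilon$ is large. The sum of these bounds over blocks, $i$ and $j$ is $O(n\ell_r/r)\to0$. This proves (B.2).

Now fix $u\le u_z$ and $j$, and put $h=2^j/n$. The epochs $t\ge0$ with $u-S(t)\in[ih,(i+1)h)$ form an interval $\Delta_i$ of length
$$|\Delta_i|=\int_{ih}^{(i+1)h}Y(u-a)\,da\le zrh .$$
By monotonicity of $f$, the contribution of $\mathcal J_j$ to $(\bar f*Y)(u)$ lies between
$$2^{j+1}\sum_{i<n}|\Delta_i|\,\mathsf E^rg_{j,i+1}\quad\text{and}\quad2^{j+1}\sum_{i<n}|\Delta_i|\,\mathsf E^rg_{ji}.$$
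By (B.2), so does its contribution to $F_f(u)$, up to an error $Cn2^jx_j$. The two bounds differ by at most $2zr4^jp_j/n$.

Summing over $j$ and using (B.1), the total error is at most $Cr(n^{-1}+n\varepsilon)+o(r)$. Choose $n$ large and then $\varepsilon$ small. ∎

### B.2 Preliminary estimate

**Lemma B.2.** *Inequality (4.7) holds, and $\sup_{u\le u^*}Y(u)=O_P(r)$. Consequently Lemma B.1 holds with $u^*$ in place of $u_z$.*

*Proof.* Choose $b>0$ with $b\,e\alpha^r\le1/2$ for large $r$. Let $f=1_{\{a<V\}}-1_{\{a<V-b\}}$, so that $\int\bar f\le1/2$.

A short exogenous job that is present is either counted by $F_f$ or has remaining requirement greater than $b$. There are $O_P(1)$ long jobs. So Lemma B.1 gives, uniformly in $u\le u_z$,
$$Y(u)\le Z(0)+b^{-1}\widetilde W(\theta(u))+\tfrac12\sup_{v\le u}Y(v)+o_P(r).$$
Taking suprema proves (4.7) up to time $\theta(u_z)$, with $C=2/b$.

This constant does not depend on $z$. If $Y$ ever exceeds $zr$, then $Y(u_z)>zr$. By (4.4) and (H5), the upper limit of the probability of this event tends to zero as $z\to\infty$. All three assertions follow. ∎

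### B.3 Oscillation bound

**Lemma B.3.** *For each fixed $b>0$, $Y(u)-Y(u-h)=o_P(r)$ uniformly in $3\ell_r\le u\le u^*$ and $0\le h\le b$.*

*Proof.* The argument is of Choquet–Deny type. All short initial jobs have left by clock time $\ell_r$. Apply Lemmas B.1 and B.2 to $f=1_{\{a<V\}}$, and use $\phi^r\to\phi$ in $L^1$. This gives $Y-\phi*Y=o_P(r)$ uniformly on $[\ell_r,u^*]$. The same difference is $O_P(r)$ on $[0,u^*]$.

Since $\ell_r\to\infty$, for each fixed $n$,
$$Y-\phi^{*n}*Y=\sum_{i<n}\phi^{*i}*(Y-\phi*Y)=o_P(r)\quad\text{uniformly on }[2\ell_r,u^*].$$
Therefore
$$|Y(u)-Y(u-h)|\le\|\phi^{*n}-\phi^{*n}(\cdot-h)\|_1\,\sup Y+o_P(r).$$

The density $\phi$ is nonincreasing, so it dominates $\varepsilon$ times a uniform density, for some $\varepsilon>0$. Thus $\phi^{*n}$ is a mixture of convolutions containing a Binomial$(n,\varepsilon)$ number of uniform factors. The convolution of $i\ge1$ such factors is unimodal with maximum $O(i^{-1/2})$, so a shift by $h$ changes it by $O(hi^{-1/2})$ in $L^1$. The norm above therefore tends to zero as $n\to\infty$, uniformly in $h\le b$. ∎

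### B.4 A uniform inversion bound

Lemma B.3 controls bounded clock intervals, whereas the workload remembers intervals of length $\ell_r$. The next lemma bridges this gap. Its constant does not depend on the scales on which the kernel lives. The use of Hardy's inequality to bound a resolvent goes back to Shea and Wainger [13].

**Lemma B.4.** *Let $G(a)=\int(v-a)^+\zeta(dv)$, where $\zeta$ is a finite measure on $(0,\infty)$ with bounded support, and let $m_1>0$. If $y$ is measurable, locally bounded and zero on a left half-line, then*
$$|y(u)|\le\frac1{m_1}\Big(1+\frac{C_0\|G\|_1}{m_1}\Big)\sup_{v\le u}|m_1y(v)+(G*y)(v)|,$$
*where $C_0$ is an absolute constant.*

*Proof.* Let $R$ solve $m_1R+G*R=G$ on $[0,\infty)$, with $R=0$ on $(-\infty,0)$. It has at most exponential growth, because $G$ is bounded. If $x=m_1y+G*y$, then $m_1y=x-R*x$. It therefore suffices to prove $\|R\|_1\le C_0\|G\|_1/m_1$.

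The Laplace transform of $G$ is
$$\widehat G(s)=\int v^2\psi(vs)\,\zeta(dv),\qquad\psi(s)=\frac{s-1+e^{-s}}{s^2}.$$
The function $\psi$ is entire. On $\operatorname{Re}s\ge0$ it is bounded and satisfies $|\psi'(s)|\le C/(1+|s|^2)$. Also $\operatorname{Re}\psi(i\xi)=(1-\cos\xi)/\xi^2\ge0$, so $\operatorname{Re}\psi\ge0$ on the whole half-plane.

Hence $|m_1+\widehat G|\ge m_1$, and $\widehat R=\widehat G/(m_1+\widehat G)$ extends analytically to $\operatorname{Re}s>0$, with $|\widehat R'|\le|\widehat G'|/m_1$. Consequently
$$\sup_{t>0}\int|\widehat R'(t+i\xi)|\,d\xi\le\frac C{m_1}\int\!\!\int\frac{v^3\,d\xi}{1+v^2\xi^2}\,\zeta(dv)=\frac{2\pi C\|G\|_1}{m_1}.$$

We now use Hardy's inequality for the half-plane [7, Ch. 11]. Let $F$ be analytic on $\operatorname{Re}s>0$, with $\|F\|:=\sup_{t>0}\int|F(t+i\xi)|\,d\xi<\infty$. Then $F$ is the Laplace transform of a bounded function $g$, and $\int_0^\infty|g(a)|\,da/a$ is at most an absolute constant times $\|F\|$.

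For $F=\widehat R'$, uniqueness of Laplace transforms gives $g(a)=-aR(a)$. This is the required bound. ∎

### B.5 State space collapse proof

*Proof of (4.5).* Fix $b$ such that $m_1^r=\frac12\mathsf E^r[V^2;V\le b]$ is bounded away from zero for large $r$. Put
$$G(a)=\mathsf E^r[(V-a)^+;\,b<V\le\ell_r],\qquad m^r=m_1^r+\|G\|_1 .$$
Then $m^r\to m$, and $G$ vanishes beyond $\ell_r$.

Apply Lemma B.1 to $f=(V-a)^+$. The part of $\bar f$ coming from $V\le b$ has integral $m_1^r$ and is supported in $[0,b]$. So by Lemma B.3,
$$\widetilde W(\theta(u))=m_1^rY(u)+(G*Y)(u)+o_P(r)\quad\text{uniformly on }[3\ell_r,u^*].\tag{B.3}$$

A clock interval of length $d_r$ lasts at most $d_r\sup Y=o_P(r^2)$ in real time. During it, each long job receives at most $d_r=o(r)$ units of service. Since $X^r+I^r$ has a continuous limit, (4.3) shows that $\widetilde W\circ\theta$ oscillates by $o_P(r)$, uniformly over such intervals.

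Take $u_0\in[2d_r,u^*]$ and put $y=Y-\widetilde W(\theta(u_0))/m^r$. All the following estimates are uniform in $u_0$. By (B.3),
$$m_1^ry+G*y=o_P(r)\quad\text{on }[u_0-d_r,u_0].$$
Let $\varrho(u)=(u-u_0+d_r)^+/d_r$. For $u\le u_0$,
$$|G*(\varrho y)-\varrho\,(G*y)|\le\|G\|_1\frac{\ell_r}{d_r}\sup|y|=o_P(r).$$
Thus $m_1^r\varrho y+G*(\varrho y)=o_P(r)$ on $(-\infty,u_0]$. Lemma B.4 gives $y(u_0)=o_P(r)$, which proves (4.5).

*Proof of (4.6).* Put
$$f(\omega,a)=\sum_{j\le N}1_{\{k_j=k,\ s_{j-1}\le a<s_j\}}e^{-q(s_j-a)},\qquad f_n=f\,1_{\{N\le n\}}.$$
For $u\ge\ell_r$, we have $\langle e^{-q\chi},\mu_k(\theta(u))\rangle=F_f(u)+O_P(1)$.

The function $f_n$ vanishes for $a\ge V$ and has total variation at most $2n$ in $a$. By the Jordan decomposition it is a linear combination of admissible functions. Since $\bar f_n\le\phi^r\le C(1\wedge a^{-2})$, Lemmas B.1–B.3 give
$$F_{f_n}(u)=Y(u)\int\bar f_n+o_P(r)\quad\text{uniformly on }[3\ell_r,u^*].$$
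By Lemma 4.1,
$$\int\bar f_n\ \longrightarrow\ \mathsf E\Big[\sum_{j\le N}1_{\{k_j=k\}}\int_0^{v_j}e^{-qx}dx;\ N\le n\Big].$$
As $n\to\infty$, this increases to $\lambda_k\beta_k\langle e^{-q\chi},\nu_k^e\rangle$.

Finally, $0\le f-f_n\le1_{\{N>n,\ a<V\}}$, and the last function is admissible. So
$$0\le F_{f-f_n}\le\mathsf E[V;N>n]\,\sup Y+o_P(r).$$
Letting $n\to\infty$ proves (4.6). Inequality (4.7) was proved in Lemma B.2. ∎

## Appendix C. Proof of Theorem 3.2

We use the following fact twice. Suppose that $F$ is analytic on $\operatorname{Re}s>0$, continuous on its closure, and $F(s)=c/s+O(|s|^{-2})$ at infinity, with $c$ real. Integration over a large half-circle gives
$$\frac1\pi\int_{\mathbb R}\operatorname{Re}F(i\xi)\,d\xi=c.\tag{C.1}$$

For $\operatorname{Re}s\ge0$, let $g_s(x)=\int_0^xe^{-sy}dy$, so that $|g_s(x)|\le x\wedge(2/|s|)$. Then $\operatorname{Re}\Psi\ge\sigma_0$ and $\Psi(s)-ms$ is bounded. Hence $|\Psi(s)|\ge(1+|s|)/C$. Define
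$$H_s(t)=mZ^*(t)+\sum_{\tau_i\le t}g_s\big(J_i-a_i(t)\big),$$
which satisfies $|H_s|\le W^*$.

By the construction in Proposition 2.1, $Z^*>0$ at almost every time. Using (2.1) and $g_s'=1-sg_s$, we get
$$dH_s=\Big(\frac{sH_s}{Z^*}-\Psi(s)\Big)dt+dI+d\mathcal N_s .$$
Here $\mathcal N_s$ is $\sqrt\Gamma B$ plus the compensated sum of the jumps $g_s(J_i)$.

Take $s=i\xi$ and apply Itô's formula to $|H_s|^2$. The singular term drops out, because $\operatorname{Re}(s|H_s|^2)=0$. The term in $dI$ drops out, because $H_s=0$ when $W^*=0$. Therefore
$$\mathbb E|H_{i\xi}(t)|^2-w^2=t\big(\Gamma+\langle|g_{i\xi}|^2,\eta\rangle\big)-2\int_0^t\mathbb E\operatorname{Re}\big(H_{i\xi}(u)\overline{\Psi(i\xi)}\big)\,du.\tag{C.2}$$

The variable $W^*(t)$ is stochastically dominated by $\sup_uL(u)$. This supremum has a finite second moment by the Pollaczek–Khinchine formula, since $\sigma_0>0$ and $\langle\chi^3,\eta\rangle<\infty$. This justifies taking expectations, and bounds the left side of (C.2) uniformly in $t$ and $\xi$.

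Divide (C.2) by $2\pi|\Psi(i\xi)|^2$ and integrate in $\xi$. Fubini's theorem applies, because
$$|\operatorname{Re}(H_{i\xi}/\Psi(i\xi))|\le C\,\frac{W^*+n}{1+\xi^2}.$$
By (C.1) with $F(s)=H_s(u)/\Psi(s)$, for which $c=Z^*(u)$, the last term of (C.2) becomes $-\int_0^t\mathbb EZ^*(u)\,du$. Hence
$$\lim_{t\to\infty}\frac1t\int_0^t\mathbb EZ^*(u)\,du=\frac1{2\pi}\int\frac{\Gamma+\langle|g_{i\xi}|^2,\eta\rangle}{|\Psi(i\xi)|^2}\,d\xi.\tag{C.3}$$

Since $|g_{i\xi}(x)|^2=2(1-\cos\xi x)/\xi^2$, we have $2m+\langle|g_{i\xi}|^2,\eta\rangle=2\operatorname{Im}\Psi(i\xi)/\xi$. Apply (C.1) to $F(s)=(1/\sigma_0-1/\Psi(s))/s$, which is continuous at zero because $\langle\chi^2,\eta\rangle<\infty$. This gives
$$\frac1{2\pi}\int\frac{2m+\langle|g_{i\xi}|^2,\eta\rangle}{|\Psi(i\xi)|^2}\,d\xi=\frac1\pi\int\operatorname{Re}F(i\xi)\,d\xi=\frac1{\sigma_0}.$$
Subtracting this identity from (C.3) proves (3.2). ∎

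## Index of Notation

| Symbol | Meaning |
|---|---|
| $N$, $V$ | Number of visits and total requirement of a job |
| $\mathsf P$, $\mathsf E$ | Law of itineraries weighted by arrival rates, and its integral |
| $\ell_r$ | Threshold between short and long jobs |
| $\widetilde W$ | Workload of the short jobs |
| $\tau_i,J_i,a_i,D_i$ | Arrival, size, attained service and departure of a long job |
| $\eta$ | Arrival intensity of long jobs, by size |
| $m$ | Limiting ratio of short workload to queue length |
| $-\sigma$, $\Gamma$ | Drift and variance of the net input of short work |
| $\kappa=2m/\Gamma$ | Bessel dimension added by one long job |
| $Y$ | Queue length in the attained-service clock |
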